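\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Neural Approximation of Transport Maps: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the theorem of Korotin, Selikhanovych and Burnaev that neural networks approximate stochastic transport maps. The proof invokes no universal approximation theorem, no Weierstrass theorem and no mollifier. Its main step is to integrate the activation $k$ times and then compare $k$ derivatives in the bias with $k$ derivatives in the weights. It works for every continuous nonaffine activation, so the differentiability assumption of the original statement can be dropped.
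\end{abstract}

\section{Introduction}
\label{sec-intro}

Neural solvers for optimal transport (OT) represent a transport plan by a network $T_\theta(x,z)$ that takes a source point $x$ and a noise vector $z$. \citet[Theorem 1]{korotin2023} justify this choice by showing that every \textbf{stochastic transport map} on a compact domain, with a target of finite second moment, is an $L^2$ limit of networks. Their theorem allows very general activations, including polynomials and functions that are not differentiable outside a small interval.

The original proof is brief because it quotes \citet[Theorem 3.2]{kidger2020}. That result rests on the universal approximation theorem for shallow networks, on the Stone--Weierstrass theorem, and on a separate construction for polynomial activations. Our aim is a proof that is short with all of this work included.

\medskip
\noindent\textbf{Contributions.} We prove the theorem from basic measure theory and orthogonal projection (\S\ref{sec-proof}). One identity replaces the usual smoothing of the activation (\S\ref{sec-identity}), and composing the activation with itself replaces the construction for polynomials (\S\ref{sec-theorem}). We list the steps saved over the simplest earlier proofs that we know (\S\ref{sec-relation}). Although the theorem does not bound the width, our argument also recovers the width bound of Kidger and Lyons, with one neuron fewer (Appendix \ref{sec-width}).

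\medskip
\noindent\textbf{Notations.} Throughout, $K\subset\mathbb{R}^D$ is compact and measures are Borel. For a multi-index $\alpha$ we write $|\alpha|=\sum_i\alpha_i$ and $v^\alpha=\prod_i v_i^{\alpha_i}$. For $\varphi:\mathbb{R}\to\mathbb{R}$, the symbol $\deg\varphi$ is the usual degree if $\varphi$ is a polynomial ($-\infty$ if $\varphi\equiv0$), and is $+\infty$ otherwise. The $L$-fold composition $\sigma\circ\dots\circ\sigma$ is $\sigma^{\circ L}$. The image of a measure $\mu$ under a map $T$ is $T_\#\mu$.

\section{Preliminaries}
\label{sec-preliminaries}

\noindent\textbf{Stochastic maps.} Let $\mathbb{P},\mathbb{S},\mathbb{Q}$ be probability distributions on $\mathcal{X}\subset\mathbb{R}^P$, $\mathcal{Z}\subset\mathbb{R}^S$ and $\mathbb{R}^Q$. A \textit{stochastic map} from $\mathbb{P}$ to $\mathbb{Q}$ is a measurable $T:\mathcal{X}\times\mathcal{Z}\to\mathbb{R}^Q$ with $T_\#(\mathbb{P}\times\mathbb{S})=\mathbb{Q}$. The squared Wasserstein-2 distance $\mathbb{W}_2^2(\mathbb{Q}',\mathbb{Q})$ is the infimum of $\int\|y'-y\|^2d\pi(y',y)$ over distributions $\pi$ with marginals $\mathbb{Q}'$ and $\mathbb{Q}$.

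\medskip
\noindent\textbf{Neural networks.} A \textit{network} with activation $\sigma:\mathbb{R}\to\mathbb{R}$ and $L$ hidden layers is a map
\[
A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0,
\]
where the $A_l$ are affine and $\sigma$ acts coordinatewise. Its \textit{width} is the largest dimension of a hidden layer. Taking $A_1,\dots,A_{L-1}$ to be the identity of $\mathbb{R}^N$ shows that
\begin{equation}
v\mapsto\sum_{j=1}^{N}c_j\,\sigma^{\circ L}\big(b_j+\langle w_j,v\rangle\big),
\qquad c_j\in\mathbb{R}^Q,\quad b_j\in\mathbb{R},\quad w_j\in\mathbb{R}^D,
\label{chains}
\end{equation}
is a network. It consists of $N$ parallel chains of $L$ neurons. For fixed $L$ and arbitrary $N$, the maps \eqref{chains} form a linear space, which we call $\mathcal{N}_L$.

\medskip
\noindent\textbf{Standard facts.} Besides calculus and dominated convergence, the proof uses two textbook facts.
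\begin{itemize}
\item[(F1)] An element of a Hilbert space lies in the closure of a linear subspace $V$ if it is orthogonal to every vector orthogonal to $V$ \citep[\S5.5]{folland1999}.
\item[(F2)] A finite signed measure on $\mathbb{R}^D$ that vanishes on every orthant $\{v: v_i<a_i\text{ for all }i\}$, $a\in\mathbb{R}^D$, is zero. This is the $\pi$--$\lambda$ theorem applied to orthants \citep[\S3]{billingsley1995}.
\end{itemize}

\section{Related Work}
\label{sec-related-work}

For \textbf{shallow networks}, the method of annihilating measures goes back to \citet{cybenko1989} and \citet{hornik1991}. \citet{leshno1993} treat all continuous nonpolynomial activations. They mollify the activation and differentiate in the weights to produce monomials; see also \citet{pinkus1999}, who traces the univariate result to \citet{schwartz1944}. We borrow both the duality and the differentiation in the weights. The \textit{statement} of our Lemma \ref{lemma-identity} is known: \citet[Theorem 3.1]{chong2020} gives its primal form, with a neuron count, by an algebraic method. The elementary proof of \citet{monico2024} uses three hidden layers and covers only bounded increasing activations.

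For \textbf{deep networks}, the principle that one nonaffine function generates all continuous functions appears in \citet{deleeuw1963}, \citet{kreinovich1991} and \citet{gorban1998}. \citet{ismailov2026} gives a recent direct proof for networks whose layers all see the input. Our use of $\sigma^{\circ L}$ is close in spirit to the study of function spaces invariant under affine maps and composition \citep{sternfeld1989}. \citet{kidger2020} treat ordinary networks of bounded width.

For \textbf{polynomial approximation}, we use a small variant of the polynomials $(1-t^n)^{2^n}$ of \citet{kuhn1964}; see also \citet{brosowski1981}.

What we offer as new is the proof of Lemma \ref{lemma-identity} and its use with the chains \eqref{chains}. Passing to an antiderivative is an old device in analysis, but we have not seen this argument elsewhere.

\section{Proof of the Approximation Theorem}
\label{sec-proof}

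We approximate the transport map by a polynomial, and the polynomial by a network. The first step needs the following classical fact, which we prove for completeness.

\begin{lemma}[Moments determine a measure]
\label{lemma-moments}
Let $\nu$ be a finite signed measure on $K$ with $\int_K v^\alpha d\nu(v)=0$ for all $\alpha$. Then $\nu=0$.
\end{lemma}

\begin{proof}
On $[0,1]$, the polynomials $q_n(t)=(1-t^n)^{n2^n}$ take values in $[0,1]$. Bernoulli's inequality and $1-s\le e^{-s}$ give
\[
1-n(2t)^n\le q_n(t)\le e^{-n(2t)^n},
\]
so $q_n(t)\to1$ for $t<\frac12$ and $q_n(t)\to0$ for $t\ge\frac12$. Given $a\in\mathbb{R}^D$, pick $\delta>0$ such that $\delta|v_i-a_i|\le\frac12$ for all $v\in K$ and all $i$. On $K$, the polynomials $\prod_i q_n\big(\frac12+\delta(v_i-a_i)\big)$ converge boundedly to the indicator of the orthant $\{v:v_i<a_i\text{ for all }i\}$. Hence $\nu$ vanishes on every orthant, and (F2) applies.
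\end{proof}

\subsection{Integration of the Activation}
\label{sec-identity}

The next lemma is the core of the proof. It asks nothing of $\varphi$ beyond continuity.

\begin{lemma}[Annihilating measures have vanishing moments]
\label{lemma-identity}
Let $\varphi:\mathbb{R}\to\mathbb{R}$ be continuous, and let $\nu$ be a finite signed measure on $K$ such that
\begin{equation}
\int_K\varphi\big(b+\langle w,v\rangle\big)\,d\nu(v)=0\qquad\text{for all }b\in\mathbb{R},\ w\in\mathbb{R}^D.
\label{annihilate}
\end{equation}
Then $\int_K v^\alpha d\nu(v)=0$ whenever $|\alpha|\le\deg\varphi$.
\end{lemma}

\begin{proof}
Put $k=|\alpha|$ and $m=\int_K v^\alpha d\nu(v)$. Take $F\in C^k(\mathbb{R})$ with $F^{(k)}=\varphi$, and let
\[
G(b,w)=\int_K F\big(b+\langle w,v\rangle\big)\,d\nu(v).
\]
As $K$ is compact, we may differentiate $k$ times under the integral sign. Doing so in $b$ and using \eqref{annihilate}, and then doing so in $w$, we get
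\begin{equation}
\partial_b^kG(b,w)=0,\qquad\qquad\partial_w^\alpha G(b,0)=m\,\varphi(b).
\label{two-derivatives}
\end{equation}
By the first equality, each $G(\cdot,w)$ is a polynomial of degree less than $k$. Thus
\[
G(b,w)=\sum_{j=1}^k\ell_j(b)\,G(j,w),
\]
where $\ell_1,\dots,\ell_k$ are the Lagrange polynomials of degree $k-1$ for the nodes $1,\dots,k$ (for $k=0$, both sides are zero). Applying $\partial_w^\alpha$ at $w=0$ and using the second equality in \eqref{two-derivatives}, we obtain
\begin{equation}
m\,\varphi(b)=m\sum_{j=1}^k\ell_j(b)\,\varphi(j)\qquad\text{for all }b\in\mathbb{R}.
\label{key-identity}
\end{equation}
So either $m=0$ or $\deg\varphi<k$.
\end{proof}

\subsection{Approximation of Stochastic Maps}
\label{sec-theorem}

The statement below is Theorem 1 of \citet{korotin2023} with one hypothesis removed. They also require $\sigma$ to be continuously differentiable, with nonzero derivative, at some point.

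\begin{theorem}[Networks approximate every stochastic map]
\label{thm-main}
Let $\mathcal{X},\mathcal{Z}$ be compact, let $\int\|y\|^2d\mathbb{Q}(y)<\infty$, and let $T$ be any stochastic map from $\mathbb{P}$ to $\mathbb{Q}$. Let $\sigma$ be continuous and nonaffine. For each $\epsilon>0$, some network $T_\theta:\mathbb{R}^P\times\mathbb{R}^S\to\mathbb{R}^Q$ with activation $\sigma$ satisfies
\[
\mathbb{W}_2^2\big((T_\theta)_\#(\mathbb{P}\times\mathbb{S}),\mathbb{Q}\big)\le\|T_\theta-T\|_{L^2}^2\le\epsilon,
\]
where $L^2=L^2(\mathbb{P}\times\mathbb{S};\mathbb{R}^Q)$.
\end{theorem}

\begin{proof}
Put $D=P+S$, $K=\mathcal{X}\times\mathcal{Z}$ and $\mu=\mathbb{P}\times\mathbb{S}$. We have $T\in L^2$ because $\int\|T\|^2d\mu=\int\|y\|^2d\mathbb{Q}(y)$. Every $r\in L^2$ defines finite signed measures $r_1d\mu,\dots,r_Qd\mu$ on $K$.

If $r$ is orthogonal to all polynomial maps, these measures vanish by Lemma \ref{lemma-moments}, so $r=0$. By (F1), there is a polynomial map $p$ with $\|p-T\|_{L^2}\le\sqrt{\epsilon}/2$.

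Choose $L\ge1$ so that $\varphi=\sigma^{\circ L}$ has degree at least the total degree of each coordinate of $p$. This is possible: either $\deg\sigma=\infty$ and $L=1$ works, or $\deg\sigma^{\circ L}=(\deg\sigma)^L\ge2^L$. If $r$ is orthogonal to $\mathcal{N}_L$, then each $r_id\mu$ satisfies \eqref{annihilate}, so $r$ is orthogonal to $p$ by Lemma \ref{lemma-identity}. By (F1), there is $T_\theta\in\mathcal{N}_L$ with $\|T_\theta-p\|_{L^2}\le\sqrt{\epsilon}/2$. Hence $\|T_\theta-T\|_{L^2}^2\le\epsilon$.

Finally, $\pi=(T_\theta,T)_\#\mu$ has marginals $(T_\theta)_\#\mu$ and $\mathbb{Q}$, and its quadratic cost equals $\|T_\theta-T\|_{L^2}^2$. This gives the left inequality.
\end{proof}

\subsection{Relation to Prior Proofs}
\label{sec-relation}

\noindent\textbf{The original route.} \citet{korotin2023} use the density of continuous functions in $L^2$ and then quote \citet{kidger2020}. For nonpolynomial $\sigma$, the latter invoke the shallow universal approximation theorem. For polynomial $\sigma$, they invoke Stone--Weierstrass, emulate identity, squaring, multiplication and reciprocal gates, and pass to the limit through the layers. Part of that work serves their width bound, which we recover in Appendix \ref{sec-width}. In our proof the two kinds of activation differ only in the choice of $L$.

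\medskip
\noindent\textbf{The squaring route.} The simplest earlier argument that we know for all continuous nonaffine activations is the one written out by \citet{ismailov2026}. To reach Theorem \ref{thm-main} this way, one must
\begin{enumerate}
\item mollify $\sigma$, and show that some mollification is still nonaffine;
\item approximate that mollification by networks, using Riemann sums;
\item obtain $t^2$ as a limit of second differences;
\item show that limits of networks can be composed, and polarize to get products;
\item approximate the identity, so that ordinary networks of different depths can be added;
\item apply the Weierstrass theorem and the density of continuous functions in $L^2$.
\end{enumerate}
Lemma \ref{lemma-moments} stands in for step 6, and it could do so in the earlier proofs too. The real saving is that identity \eqref{key-identity} and the choice of $L$ replace all of steps 1--5. The function $\sigma^{\circ L}$ is computed \textit{exactly} by a chain of neurons, and all our chains have the same length. No error passes through a layer, and no depths have to be matched.

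\medskip
\noindent\textbf{The shallow route.} The method of \citet{leshno1993} can also prove Lemma \ref{lemma-identity}. It introduces a family of mollifiers, transfers the problem to each smoothed activation, differentiates, and then needs a further argument to return to $\varphi$. We use a single antiderivative instead. The $k$ derivatives that produce the monomial $v^\alpha$ also turn $F$ back into $\varphi$, so no return step is needed.

\section{Discussion}
\label{sec-discussion}

\noindent\textbf{Potential impact.} The argument is short enough to be given in full wherever the theorem is used. It also shows what depth is for in this theorem: one hidden layer suffices unless $\sigma$ is a polynomial, and in that case the extra layers only raise the degree. Nonaffinity cannot be dropped, since an affine activation produces only affine maps.

\medskip
\noindent\textbf{Limitations.} The proof uses duality, so it gives neither the weights nor a bound on the number of neurons; the constructions of \citet{kidger2020} can in principle be made quantitative. Like the original theorem, Theorem \ref{thm-main} assumes a compact noise space and says nothing about whether training finds $T_\theta$.

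\appendix

\section{Bounded Width and Uniform Approximation}
\label{sec-width}

This appendix is not needed for Theorem \ref{thm-main}. The result quoted in the original proof \citep[Theorem 3.2]{kidger2020} gives more than that theorem states, namely uniform approximation of continuous maps at width $D+Q+2$. We show that our approach loses neither feature. The device of storing the input and the partial sums in approximate identity neurons is taken from Kidger and Lyons.

\begin{corollary}[Narrow networks suffice]
\label{cor-width}
Let $\sigma$ be continuous and nonaffine, and suppose that $\sigma'(a)$ exists and is nonzero at some point $a$. Then networks of width $D+Q+1$ are dense in $C(K;\mathbb{R}^Q)$ for the uniform norm. Moreover, the network in Theorem \ref{thm-main} can be taken to have width $P+S+Q+1$.
\end{corollary}

\begin{proof}
By the Hahn--Banach and Riesz representation theorems, $f\in C(K)$ lies in the uniform closure of a linear subspace if every finite signed measure that annihilates the subspace also annihilates $f$. We use this coordinatewise in place of (F1). Lemma \ref{lemma-moments} then shows that polynomial maps are dense in $C(K;\mathbb{R}^Q)$. Lemma \ref{lemma-identity} shows that each of them lies in the uniform closure of $\mathcal{N}_L$, with $L$ chosen as in \S\ref{sec-theorem}. For both claims, it remains to approximate a map \eqref{chains} uniformly on $K$ at width $D+Q+1$.

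The function $\rho(u)=\big(\sigma(a+u)-\sigma(a)\big)/\big(u\,\sigma'(a)\big)$, with $\rho(0)=1$, is continuous. Put $\iota_h(t)=t\rho(ht)$. Then $\iota_0$ is the identity, and
\[
\iota_h(t)=\frac{\sigma(a+ht)-\sigma(a)}{h\,\sigma'(a)}\qquad\text{for }h\neq0.
\]
On $\mathbb{R}^D\times\mathbb{R}^Q\times\mathbb{R}$, define $\Sigma_h(v,y,s)=\big(\iota_h(v),\iota_h(y),\sigma(s)\big)$, with $\iota_h$ acting coordinatewise. For $h\ne0$, this is one hidden layer of width $D+Q+1$ between two affine maps.

We evaluate the chains one after another. Start from the state $(v,0,0)$, and for $j=1,\dots,N$ apply in turn
\[
(v,y,s)\mapsto\big(v,y,b_j+\langle w_j,v\rangle\big),\qquad
\Sigma_h^{\circ L},\qquad
(v,y,s)\mapsto(v,y+c_js,s).
\]
Let $R_h(v)$ be the final value of $y$. For $h\neq0$, the map $R_h$ is a network of width $D+Q+1$, while $R_0$ is exactly \eqref{chains}. Since $R_h(v)$ is jointly continuous in $(h,v)$ and $K$ is compact, $R_h\to R_0$ uniformly on $K$ as $h\to0$.
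\end{proof}

Kidger and Lyons reach width $D+Q+1$ for their nonpolynomial activations and for polynomials with a nondegenerate critical point. Corollary \ref{cor-width} also covers the remaining nonaffine polynomials, such as $t^3$. We do not claim that this width is optimal; see \citet{park2020} for smaller widths in related settings.

\end{document}
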